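# How far can a perception-action interface be from a Markov blanket?

Claude

*Autonomous unpublished manuscript*

## Abstract

The steady-state form of the free energy principle needs sensory and active states to make internal and external states conditionally independent. Aguilera, Millidge, Tschantz and Buckley showed that this Markov blanket condition usually fails in weakly coupled linear systems. We determine exactly how badly it can fail for linear Langevin dynamics with uniform white noise, canonical sensorimotor wiring and drift $-I+C$, where $\|C\|\le c<1$. If the interface has $n_b$ variables, the supremum of the conditional mutual information over agents and environments of all sizes is

$$
\frac{n_b}{2}\sum_{k\ge1}\log\Big(1+\frac{q^{2k}}{4(1-q^k)}\Big),\qquad q=\frac{1-\sqrt{1-c^2}}{1+\sqrt{1-c^2}} .
$$

Feed-forward forks approach this value, and they simultaneously approach the largest possible value of every partial canonical correlation. We also find the exact worst case after the best $m$ jointly Gaussian variables are added to the blanket. Neither weak coupling nor linearity can be dropped. For every $c>1$, a stable linear system with $N$ variables and one sensor can have conditional mutual information of order $N^2$. For all small $c$, a nonlinear system with four variables exceeds the linear supremum.

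## 1. Introduction

The free energy principle (FEP) proposes that the internal states of a self-organizing system can be read as beliefs about its environment [1, 2]. In its steady-state form, this reading rests on a Markov blanket: given the sensory and active states $b$, the internal states $x$ and the external states $y$ should be independent.

The wiring of a sensorimotor loop does not guarantee this independence. Biehl et al. [3] gave counterexamples. Aguilera et al. [4] then expanded the steady state of a linear system with drift $-I+C$ in powers of $C$. For unit noise, they found that the block of the precision matrix which should vanish is

$$
H_{yx}=-\tfrac14\big(C_{ys}C_{xs}^\top+C_{ya}C_{xa}^\top\big)+O(C^3). \tag{1}
$$

Exact blankets therefore need special parameters. The authors expected stronger or nonlinear couplings to make matters worse, and left that question open.

Later work has supported their conclusion. Boege et al. [5] proved that the only conditional independences forced by the graph of a stationary diffusion are those that follow from marginal independences. Numerical studies found positive conditional mutual information $I(x;y|b)$ in small nonlinear models [6]. On the other side, it has been argued that approximate blankets become likely in large, sparse random systems [7, 8], and blankets can also be formulated for whole trajectories [9].

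These results leave the possible size of the failure undetermined. A large agent could store many weak correlations with its environment, and together these could amount to a large dependence. In this article we solve the extremal problem for the model of [4], to all orders in $C$.

### How large can the failure be

**An exact area law.** When $\|C\|\le c<1$, the supremum of $I(x;y|b)$ is $n_b\Lambda(c)$, for an explicit function $\Lambda$ (Theorem 1). The sizes of the agent and the environment do not enter. The function $\Lambda$ starts as $c^4/128$ and diverges as $(1-c^2)^{-1/2}$.

**The cost of a repair.** One may try to restore the blanket by adding jointly Gaussian variables to it. We compute the exact worst-case remainder after the best choice of $m$ such variables (Theorem 2). It is positive for every $m$ and decays geometrically in $m/n_b$.

### Where does the bound stop

**Strong couplings.** For each $c>1$, linear feed-forward systems with $N$ variables and one sensor can reach $I(x;y|b)$ of order $N^2$, although all eigenvalues of their drift equal $-1$ (Theorem 3).

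**Nonlinear couplings.** For small $c$, a single nonlinear connection produces more dependence than any linear system with the same interface and coupling strength (Theorem 4). For the blanket condition, Theorems 3 and 4 confirm the expectation of [4] in the worst-case sense.

### Relation to earlier work and overview

Area laws for mutual information, with logarithmic corrections, are known for rapidly mixing quantum systems [10], and they can fail out of equilibrium [11]. Gopalakrishnan [12] relates the range of conditional dependence in Gaussian steady states to dissipation. Wu and Yu [13] study how many linear observations screen a family of static Gaussian networks.

The closest mathematics comes from numerical linear algebra. We use Smith's iteration for Lyapunov equations [14], with the classical optimal shift for a disc [15]. Such iterations are known to give geometric decay of singular values [16, 17], also for non-normal coefficients [18] and for off-diagonal blocks of the solution [19]. Those bounds concern the covariance in fixed coordinates, whereas information depends on conditioned and normalized correlations. To reach these we use a rank argument in the style of trek separation [20] and the argument behind Wielandt's inequality [21]. The contribution here is the resulting exact bound, together with a sensorimotor system that saturates all of its terms at once. We know of no earlier determination of this supremum.

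Section 2 describes the setting. Section 3 states the results and gives the main arguments. The longer calculations are in the appendices.

## 2. Summary of the setting

The state $z=(y,s,a,x)$ consists of external, sensory, active and internal variables. The interface $b=(s,a)$ has dimension $n_b=n_s+n_a\ge1$.

**Condition 1 (linear dynamics).** The system evolves as

$$
\dot z=Jz+\omega,\qquad J=-I+C,
$$

where $\omega$ is Gaussian white noise with covariance $2I$.

**Condition 2 (perception-action interface).** The blocks $C_{yx}$, $C_{sx}$, $C_{ay}$ and $C_{xy}$ vanish.

**Condition 3 (coupling strength).** The spectral norm satisfies $\|C\|\le c$.

This is the canonical loop of [4]. A nonzero mean or a different common noise amplitude would change nothing below. Rescaling time does not change correlations either, so the case $c<1$ covers every drift with $J+J^\top\prec0$.

For stable $J$, the steady state is Gaussian with covariance

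$$
\Sigma=2\int_0^\infty e^{tJ}e^{tJ^\top}dt,\qquad J\Sigma+\Sigma J^\top+2I=0. \tag{2}
$$

Write $\Sigma_{xy|b}=\Sigma_{xy}-\Sigma_{xb}\Sigma_{bb}^{-1}\Sigma_{by}$, and similarly for other blocks. The *partial canonical correlations* $r_1\ge r_2\ge\cdots$ are the singular values of $\Sigma_{xx|b}^{-1/2}\Sigma_{xy|b}\Sigma_{yy|b}^{-1/2}$, followed by zeros. In nats,

$$
I(x;y|b)=\big\langle D_{KL}\big(p(y|b,x)\,\|\,p(y|b)\big)\big\rangle=-\frac12\sum_j\log(1-r_j^2). \tag{3}
$$

This is the average error made by treating the interface as a blanket. Appendix A collects the properties of the $r_j$ that we use.

For $0<c<1$, define

$$
\kappa=\sqrt{1-c^2},\qquad q=\frac{1-\kappa}{1+\kappa},\qquad \bar r_k=\frac{q^k}{2-q^k},
$$

$$
\lambda_k=-\frac12\log(1-\bar r_k^2)=\frac12\log\Big(1+\frac{q^{2k}}{4(1-q^k)}\Big),\qquad \Lambda(c)=\sum_{k\ge1}\lambda_k .
$$

A system is *feed-forward* if $C$ is strictly triangular in some ordering of the variables.

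## 3. Worst-case analysis of the Markov blanket condition

### 3.1. How much dependence can cross the interface?

**Theorem 1.** *Fix $0<c<1$, $n_s$ and $n_a$. Every system satisfying Conditions 1–3 has*

$$
r_j\le \bar r_{\lceil j/n_b\rceil}\qquad\text{for all } j\ge1. \tag{4}
$$

*There is a sequence of feed-forward systems satisfying the same conditions along which every $r_j$ converges to its bound. Consequently, taking the supremum over all such systems with any numbers of internal and external states,*

$$
\sup I(x;y|b)=n_b\,\Lambda(c).
$$

The upper bound takes three moves. We approximate the steady state by $k$ steps of a discrete process, count the correlations that those steps can create, and transfer the count back.

#### First move: replacing the history by $k$ steps

Let $M=\kappa I-J=(1+\kappa)I-C$, which is invertible. Starting from $z^{(0)}=0$, define

$$
Mz^{(l)}=(\kappa I+J)z^{(l-1)}+2\sqrt\kappa\,\xi^{(l)}, \tag{5}
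$$

with independent standard Gaussian vectors $\xi^{(l)}$. This is the implicit midpoint rule with time step $2/\kappa$. We claim that the covariance $\Sigma^{(k)}$ of $z^{(k)}$ satisfies

$$
(1-q^k)\,\Sigma\preceq\Sigma^{(k)}\preceq\Sigma. \tag{6}
$$

Put $A=M^{-1}(\kappa I+J)=(\kappa I+J)M^{-1}$. By (2),

$$
M\Sigma M^\top-(\kappa I+J)\Sigma(\kappa I+J)^\top=-2\kappa(J\Sigma+\Sigma J^\top)=4\kappa I .
$$

So $\Sigma$ is a fixed point of the covariance recursion of (5), and

$$
\Sigma-\Sigma^{(k)}=A^k\Sigma (A^k)^\top\succeq0 .
$$

For any vector $u$,

$$
q\,|(1+\kappa)u-Cu|^2-|Cu-(1-\kappa)u|^2=(1-q)\big(c^2|u|^2-|Cu|^2\big)\ge0,
$$

where the cross terms cancel because $q(1+\kappa)=1-\kappa$. Hence $\|A\|^2\le q$. Since $A$ commutes with $e^{tJ}$,

$$
A^k\Sigma(A^k)^\top=2\int_0^\infty e^{tJ}A^k(A^k)^\top e^{tJ^\top}dt\preceq q^k\,\Sigma .
$$

This proves (6). In particular, $\Sigma^{(k)}$ is positive definite for $k\ge1$.

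#### Second move: counting what crosses in $k$ steps

We claim that

$$
\operatorname{rank}\Sigma^{(k)}_{xy|b}\le(k-1)\,n_b. \tag{7}
$$

Write $\eta=(y,s)$ and $\alpha=(a,x)$. By Condition 2, the $\eta$-rows of (5) are

$$
M_{\eta\eta}\eta^{(l)}=(\kappa I+J)_{\eta\eta}\,\eta^{(l-1)}+C_{\eta a}\big(a^{(l)}+a^{(l-1)}\big)+2\sqrt\kappa\,\xi^{(l)}_\eta .
$$

The block $M_{\eta\eta}$ is invertible because $\|C_{\eta\eta}\|\le c$. Iterating this equation, and treating the $\alpha$-rows in the same way, gives

$$
U:=(y,b)^{(k)}=U_0+G\,\mathbf a,\qquad V:=(b,x)^{(k)}=V_0+G'\,\mathbf s .
$$

Here $\mathbf a=(a^{(1)},\dots,a^{(k)})$, $\mathbf s=(s^{(1)},\dots,s^{(k)})$, and $G,G'$ are deterministic matrices. The vector $U_0$ is linear in the noises $\xi_\eta^{(l)}$, and $V_0$ is linear in the noises $\xi_\alpha^{(l)}$. They are therefore independent, and

$$
\langle UV^\top\rangle=\langle U_0\mathbf s^\top\rangle G'^\top+G\langle\mathbf aV^\top\rangle
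$$

has rank at most $kn_s+kn_a=kn_b$. On the other hand,

$$
\langle UV^\top\rangle=\begin{pmatrix}\Sigma^{(k)}_{yb}&\Sigma^{(k)}_{yx}\\ \Sigma^{(k)}_{bb}&\Sigma^{(k)}_{bx}\end{pmatrix}.
$$

Eliminating the invertible block $\Sigma^{(k)}_{bb}$ shows that its rank is $n_b+\operatorname{rank}\Sigma^{(k)}_{yx|b}$. This proves (7).

#### Third move: returning to the steady state

By (7), the vectors $u$ with $u^\top\Sigma^{(k)}_{xy|b}=0$ form a subspace of codimension at most $(k-1)n_b$. Take a nonzero $u$ in this subspace and any nonzero $u'$. Scale them so that $u^\top x$ and $u'^\top y$ have unit variance given $b$ in the steady state, and let $r$ be their correlation given $b$.

Under $\Sigma$, the variables $u^\top x\pm u'^\top y$ have conditional variances $2\pm2r$. Under $\Sigma^{(k)}$, they have a common conditional variance $W$. The conditional variance of a Gaussian variable $Z$ is $\min_\beta\operatorname{Var}(Z-\beta^\top b)$, so it inherits both inequalities in (6). Thus

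$$
(1-q^k)(2+2r)\le W\le2-2r,
$$

which gives $r\le q^k/(2-q^k)$. The min-max formula (A.1) now yields $r_{(k-1)n_b+1}\le\bar r_k$, and (4) follows.

#### The extremal system: a fork

A *sensory fork* consists of a trunk $v_1,\dots,v_L$, a sensor $s$, and two branches of length $n$:

$$
v_1\to\cdots\to v_L\to s,\qquad s\to x_1\to\cdots\to x_n,\qquad s\to y_1\to\cdots\to y_n .
$$

The two arrows leaving $s$ have weight $c/\sqrt2$, and all other arrows have weight $c$. The $x$-branch is internal. The trunk and the $y$-branch are external, so Condition 2 holds. The nonzero columns of $C$ have disjoint supports and norm $c$, so $\|C\|=c$.

In Appendix B we solve this system as $L\to\infty$ and then $n\to\infty$. The $k$-th canonical correlation between the two branches, given $s$, converges to exactly $\bar r_k$. Including the trunk among the external states cannot lower these correlations, and (4) bounds them from above.

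An *active fork* is the mirror image, with an active state at the junction and an internal trunk. A disjoint union of $n_s$ sensory and $n_a$ active forks produces each $\bar r_k$ with multiplicity $n_b$. Choosing $L$ large enough for each $n$ gives the required sequence. Its conditional mutual information tends to $n_b\Lambda(c)$ by dominated convergence in (3). This completes the proof of Theorem 1. ∎

In a fork, the agent and the environment each keep a record of the sensor's past, and the present value of the sensor does not account for what the records share. Feedback is not needed to approach the worst case. By continuity, the supremum is unchanged if every permitted coupling is required to be nonzero.

The function $\Lambda$ satisfies (Appendix B.3)

$$
\Lambda(c)=\frac{c^4}{128}+O(c^6)\quad(c\to0),\qquad \Lambda(c)\sim\frac{(\log2)^2}{4\sqrt{1-c^2}}\quad(c\to1). \tag{8}
$$

It remains small over most of the range:

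| $c$ | $q$ | largest correlation $\bar r_1$ | $\Lambda(c)$ in nats |
|---|---|---|---|
| 0.5 | 0.072 | 0.037 | 0.0007 |
| 0.9 | 0.393 | 0.244 | 0.035 |
| 0.99 | 0.753 | 0.604 | 0.39 |

### 3.2. Can a thicker blanket or a different wiring help?

#### Adding variables to the blanket

Suppose we also condition on a vector $w\in\mathbb R^m$ that is jointly Gaussian with $z$. This allows further layers of states, linear read-outs, delayed or linearly filtered sensory signals, and latent Gaussian variables. Some restriction on $w$ is necessary, since a measurable encoding could pack all of $x$ into one real number.

**Theorem 2.** *Fix $0<c<1$, $n_s$, $n_a$ and $m\ge0$. Taking the supremum over systems satisfying Conditions 1–3, and the minimum over jointly Gaussian $w\in\mathbb R^m$,*

$$
\sup\ \min_w\ I(x;y|b,w)=\sum_{j>m}\lambda_{\lceil j/n_b\rceil}.
$$

*In particular, for $0<\varepsilon\le n_b$, the least $m$ that achieves $I(x;y|b,w)\le\varepsilon$ in every such system is*

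$$
n_b\left(\frac{\log(n_b/\varepsilon)}{2\log(1/q)}+O(1)\right),
$$

*where the bound on the $O(1)$ term depends only on $c$.*

*Proof.* By (A.2), the minimum for a given system is $-\frac12\sum_{j>m}\log(1-r_j^2)$. Theorem 1 maximizes all these terms simultaneously. For the last statement, the two expressions for $\lambda_k$ give

$$
\frac{q^{2k}}8\le\lambda_k\le \frac{q^{2k}}{8(1-q)}. \tag{9}
$$

At $m=kn_b$, the remainder is therefore $n_bq^{2k}$ up to factors depending only on $c$. It decreases in $m$, which gives the claim. ∎

Thus no fixed number of Gaussian variables repairs every system exactly, while a logarithmic number gives any prescribed accuracy.

#### Circular loops

In a circular loop, the only couplings between blocks are $y\to s\to x\to a\to y$. These loops are singled out in [4] because the leading term of (1) vanishes for them. In the worst case, this wiring removes at most the first term of the series for $\Lambda$.

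**Corollary 1.** *Over circular loops satisfying Conditions 1–3 with $0<c<1$,*

$$
n_b\big(\Lambda(c)-\lambda_1\big)\le\sup I(x;y|b)\le n_b\Lambda(c).
$$

*The ratio of the two bounds tends to $1$ as $c\to1$.*

*Proof.* In a sensory fork, rename the junction $o$, declare it external, and make $x_1$ the sensor. The wiring is now of circular type. Let $y$ denote the original external states. By the chain rule and (A.2),

$$
I(x_2,\dots,x_n;\,y,o\,|\,x_1)\ge I(x;y\,|\,o,x_1)\ge-\frac12\sum_{j\ge2}\log(1-r_j^2),
$$

where the $r_j$ belong to the original fork. The right side tends to $\Lambda(c)-\lambda_1$. Treat active forks symmetrically and take disjoint unions. Finally, $\lambda_1=O(\log(1/\kappa))$ as $c\to1$, which is $o(\Lambda(c))$ by (8). ∎

#### Arbitrary graphs

Pearl's d-separation rule does not give exact independences for stationary diffusions [5]. Our argument gives the sharp error in that rule.

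**Corollary 2.** *Assume Conditions 1 and 3 with $0<c<1$. Let $x,y,b$ be any disjoint sets of variables such that $b$ d-separates $x$ from $y$ in the directed graph of $C$, which may have cycles. Then $r_1\le q/(2-q)$, and no smaller constant works for all graphs.*

*Proof.* For $k=1$, equation (5) reads $(1+\kappa)z=Cz+2\sqrt\kappa\,\xi$. Solving row $i$ for $z_i$ gives a linear structural equation model on the graph of $C$. Spirtes [22] proved that in a uniquely solvable linear model with independent errors, cyclic or not, d-separation implies zero partial covariance. Hence $\Sigma^{(1)}_{xy|b}=0$. The first and third moves do not otherwise use Condition 2, so they give the bound. The fork shows that it is sharp. ∎

### 3.3. What changes with strong or nonlinear couplings?

#### Strong couplings

By (8), there is no bound independent of system size at $c=1$. Beyond that point, the dependence can grow faster than the number of variables. This happens in feed-forward systems, where all eigenvalues of $J$ equal $-1$.

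**Theorem 3.** *Fix $c>1$. There is $\gamma>0$ such that, for all large $N$, some sensory fork with $N$ variables and $\|C\|=c$ has*

$$
I(x;y|s,w)\ge\gamma N^2
$$

*for every jointly Gaussian $w$ of dimension at most $\gamma N$, including the empty one. Conversely, every feed-forward system with $N$ variables satisfying Conditions 1–3 has $I(x;y|b)=O(N^2)$, with a constant depending only on $c$.*

The proof is in Appendix C. The trunk now amplifies slow fluctuations exponentially, so the two branches share order $N$ numbers, each to order $N$ digits.

#### Nonlinear couplings

For a flow $-z+g(z)$, the natural version of Condition 3 is $\|\nabla g(z)\|\le c$ for all $z$. Consider a small fork with one nonlinear connection:

$$
\begin{aligned}
\dot v&=-v+\omega_v, & \dot s&=-s+c\cos v+\omega_s,\\
\dot x&=-x+\tfrac{c}{\sqrt2}s+\omega_x, & \dot y&=-y+\tfrac{c}{\sqrt2}s+\omega_y .
\end{aligned} \tag{10}
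$$

The external states are $(v,y)$, the wiring is canonical, and $\|\nabla g\|=c$ everywhere.

**Theorem 4.** *As $c\to0$, the steady state of (10) satisfies*

$$
I(x;v,y|s)\ge\Big(\frac1{128}+\frac1{2592\,e}\Big)c^4-O(c^5),\qquad I(x;v|s)\ge\frac{c^4}{2592\,e}-O(c^5).
$$

The proof is in Appendix D. For small $c$, the first bound exceeds $\Lambda(c)$, so these four variables surpass linear systems of every size with a one-variable interface. The second bound concerns the chain $v\to s\to x$, which is of circular type. By (1), a linear chain of this form has conditional mutual information $O(c^6)$. Nonlinearity therefore removes the extra order of protection that circular wiring gives to linear systems.

## 4. Conclusion

The objection of [4] to the Markov blanket condition has an exact worst-case form. For linear systems with $\|C\|\le c<1$, each interface variable allows at most $\Lambda(c)$ nats of conditional dependence, and forks come arbitrarily close to this amount. No choice of dimensions or parameters in this class can strengthen the objection further.

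For the FEP, this means that moderately coupled linear systems always have a good approximate blanket when the error is measured per interface variable. No symmetry or randomness assumption is needed. The guarantee ends at $c=1$, and stable eigenvalues alone do not restore it.

Our results concern only the blanket condition. They do not address the objections of [4] about solenoidal couplings and average flows, which already appear at first order in $C$. The exact supremum for circular loops and the supremum for nonlinear flows remain open.

## Appendix A. Properties of partial canonical correlations

Regard centred, jointly Gaussian variables as vectors, with covariance as the inner product. Let $\mathcal X$ and $\mathcal Y$ be the spans of the residuals of $x$ and $y$ after regression on $b$, and let $\Pi$ denote orthogonal projection. The $r_j$ are the singular values of $\Pi_{\mathcal Y}$ restricted to $\mathcal X$. The singular vectors form mutually independent pairs $(X_j,Y_j)$ with correlations $r_j$, which gives (3).

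The Courant–Fischer formula, over subspaces $\mathcal U\subseteq\mathcal X$ and unit vectors $X$, states that

$$
r_j=\max_{\dim\mathcal U=j}\ \min_{X\in\mathcal U}\|\Pi_{\mathcal Y}X\|=\min_{\operatorname{codim}\mathcal U\le j-1}\ \max_{X\in\mathcal U}\|\Pi_{\mathcal Y}X\| \tag{A.1}
$$

for $j\le\dim\mathcal X$. In particular, enlarging $y$ cannot decrease any $r_j$.

Let $r_j'$ be the correlations after also conditioning on a jointly Gaussian $w\in\mathbb R^m$. Then

$$
r'_j\ge r_{j+m}\ \text{ for all }j,\quad\text{with equality throughout for a suitable } w. \tag{A.2}
$$

To prove this, we may assume $j+m\le\dim\mathcal X$. Let $\mathcal W$ be the span of the residuals of $w$ given $b$. The new residual spaces are $\mathcal X'=(I-\Pi_{\mathcal W})\mathcal X$ and $\mathcal Y'=(I-\Pi_{\mathcal W})\mathcal Y$. Take a subspace $\mathcal U$ attaining the max-min for $r_{j+m}$. Then $\mathcal U\cap\mathcal W^\perp$ lies in $\mathcal X'$ and has dimension at least $j$. Each $X$ in it satisfies

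$$
\|\Pi_{\mathcal Y'}X\|=\|\Pi_{\mathcal Y+\mathcal W}X\|\ge\|\Pi_{\mathcal Y}X\|,
$$

which gives the inequality. The choice $w=(X_1,\dots,X_m)$, padded with zeros if necessary, removes exactly the first $m$ pairs and gives equality.

## Appendix B. Solution of the fork

Let $0<c<1$ and $\theta=\sqrt q$. We use the identities

$$
c=\frac{2\theta}{1+q},\qquad\kappa=\frac{1-q}{1+q}=1-c\theta .
$$

### B.1. A uniform chain

Consider a directed chain on the sites $0,1,2,\dots$ with all weights equal to $c$. Each initial segment evolves autonomously. By (2), the steady-state covariances satisfy

$$
K_{ij}=\frac c2\,(K_{i-1,j}+K_{i,j-1})+\delta_{ij},\qquad K_{-1,j}=K_{i,-1}=0 .
$$

Their generating function is therefore

$$
\sum_{i,j\ge0}K_{ij}\zeta^i\zeta'^j=\frac{1+q}{(1-\zeta\zeta')\,\big(1+q-\theta(\zeta+\zeta')\big)}. \tag{B.1}
$$

By the identities above, $\theta^{|i-j|}/\kappa$ solves the same recursion, with boundary values between $0$ and $1/\kappa$. Induction on $i+j$ gives

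$$
\big|K_{ij}-\theta^{|i-j|}/\kappa\big|\le c^{1+\min(i,j)}/\kappa. \tag{B.2}
$$

Far from site $0$, the chain thus has the law of a stationary first-order autoregression in the site index. Its coefficient is $\theta$, and its innovation variance is $(1-q)/\kappa=1+q$.

### B.2. The two branches

Put $z_i^\pm=(x_i\pm y_i)/\sqrt2$. This change of variables is orthogonal, so it preserves the noise. It splits the fork into two independent uniform chains,

$$
v_1\to\cdots\to v_L\to s\to z_1^+\to\cdots\to z_n^+,\qquad z_1^-\to\cdots\to z_n^- .
$$

Apply to the $x$-branch the invertible map

$$
\tilde x_1=\frac{x_1}{\sqrt{1+q}},\qquad\tilde x_i=\frac{x_i-\theta x_{i-1}}{\sqrt{1+q}}\quad(i\ge2),
$$

and apply the same map to the $y$-branch. This does not change canonical correlations. By (B.2), $\operatorname{Cov}(\tilde z^+|s)\to I$ as $L\to\infty$.

For the second chain, the map multiplies (B.1) by $(1-\theta\zeta)(1-\theta\zeta')/(1+q)$. Since

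$$
(1-\theta\zeta)(1-\theta\zeta')=\big(1+q-\theta(\zeta+\zeta')\big)-q(1-\zeta\zeta'),
$$

we obtain $\operatorname{Cov}(\tilde z^-)=I-P_n$. Here $P_n$ is the leading $n\times n$ block of the infinite matrix $P$ with generating function

$$
\frac{q}{1+q-\theta(\zeta+\zeta')}=\sum_{k\ge1}q^k\varphi_k(\zeta)\varphi_k(\zeta'),\qquad\varphi_k(\zeta)=\frac{\sqrt{1-q}}{1-\theta\zeta}\Big(\frac{\zeta-\theta}{1-\theta\zeta}\Big)^{k-1}.
$$

The equality follows by summing the geometric series and using

$$
(1-\theta\zeta)(1-\theta\zeta')-q(\zeta-\theta)(\zeta'-\theta)=(1-q)\big(1+q-\theta(\zeta+\zeta')\big).
$$

The $\varphi_k$ are the classical discrete Laguerre functions, whose coefficient sequences are orthonormal in $\ell^2$. Indeed, on the unit circle, $\varphi_{k+l}\overline{\varphi_k}$ is the Poisson kernel at $\theta$ times $\big((\zeta-\theta)/(1-\theta\zeta)\big)^l$. Its mean is therefore $\delta_{l0}$.

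So $P$ is a positive compact operator whose nonzero eigenvalues are $q,q^2,q^3,\dots$. Its truncations converge in norm, and the $k$-th largest eigenvalue $\mu_{k,n}$ of $P_n$ tends to $q^k$.

Returning to the branches, in the limit $L\to\infty$ we have

$$
\operatorname{Cov}(\tilde x|s)=\operatorname{Cov}(\tilde y|s)=I-\tfrac12P_n,\qquad\operatorname{Cov}(\tilde x,\tilde y|s)=\tfrac12P_n .
$$

The canonical correlations are $\mu_{k,n}/(2-\mu_{k,n})$, which tend to $\bar r_k$ as $n\to\infty$.

### B.3. Asymptotics of $\Lambda$

As $c\to0$, we have $q=c^2/4+O(c^4)$, and (9) gives the first part of (8).

For the second part, put $\beta=\log(1/q)$, so that $\beta\sim2\kappa$ as $c\to1$. Then $\Lambda=\sum_kh(k\beta)$, where

$$
h(t)=\log\big(1-\tfrac12e^{-t}\big)-\tfrac12\log\big(1-e^{-t}\big)
$$

is positive, decreasing and integrable. Using Euler's value of the dilogarithm at $1/2$,

$$
\beta\Lambda\to\int_0^\infty h(t)\,dt=\frac{\pi^2}{12}-\operatorname{Li}_2\big(\tfrac12\big)=\frac{(\log2)^2}{2}.
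$$

## Appendix C. Strong couplings: proof of Theorem 3

### C.1. Lower bound

Write the two branches of a sensory fork as $\sigma+\epsilon$ and $\sigma+\epsilon'$, where $\sigma\in\mathbb R^n$ is their common response to the sensor. The vectors $\epsilon$ and $\epsilon'$ are uniform chains driven by the branches' own noises. All three vectors are independent.

A link has transfer function $f(\nu)=c/(1+i\nu)$, and the sensor has spectral density $2c^{-2}\sum_{l=1}^{L+1}|f|^{2l}$. Let $\nu_0=\sqrt{c-1}$. For $\nu,\nu'\in[0,\nu_0]$,

$$
c\le|f(\nu)|^2\le c^2,\qquad|f(\nu)-f(\nu')|\ge|\nu-\nu'| .
$$

For nonzero $u\in\mathbb R^n$, put $F(\zeta)=\sum_ju_j\zeta^{j-1}$. The transfer function from $s$ to $u^\top\sigma$ is $fF(f)/\sqrt2$. Keeping only the term $l=L+1$ gives

$$
\operatorname{Var}(u^\top\sigma)\ge\frac{c^L}{2\pi}\int_0^{\nu_0}|F(f(\nu))|^2d\nu .
$$

For $t\in[0,\nu_0/n]$, interpolate $F$ at the nodes $f_l=f(t+l\nu_0/n)$, $0\le l<n$. Bounding the sum of the absolute coefficients of each Lagrange polynomial gives

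$$
|u|\le\sum_{l=0}^{n-1}\frac{|F(f_l)|\,(1+c)^{n-1}}{(\nu_0/n)^{n-1}\,l!\,(n-1-l)!}\le B^{n-1}\max_l|F(f_l)|,\qquad B=\frac{2e(1+c)}{\nu_0},
$$

where we used $n^{n-1}/(n-1)!\le e^{n-1}$. Squaring, bounding the maximum by the sum, and integrating over $t$ yields

$$
\int_0^{\nu_0}|F(f(\nu))|^2d\nu\ge\frac{\nu_0}{n}B^{2-2n}|u|^2 .
$$

Each coordinate of $\epsilon$ receives at most $n$ noise sources, each contributing variance at most $c^{2n}$. Hence $\operatorname{Var}(u^\top\epsilon)\le n^2c^{2n}|u|^2$. So there is a constant $D=D(c)>0$ such that, for every nonzero $u$,

$$
\frac{\operatorname{Var}(u^\top\sigma)}{\operatorname{Var}(u^\top\epsilon)}\ge R:=c^Le^{-Dn}.
$$

The correlation between $u^\top(\sigma+\epsilon)$ and $u^\top(\sigma+\epsilon')$ is then at least $R/(1+R)$. By (A.1), all $n$ unconditional canonical correlations between $x$ and $y$ are at least this large. By (A.2), at least $n-m-1$ of them remain so after conditioning on $s$ and $w\in\mathbb R^m$. Since $1-\big(R/(1+R)\big)^2\le2/R$, for $m<n$ we obtain

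$$
I(x;y|s,w)\ge\frac{n-m-1}2\,\big(L\log c-Dn-\log2\big).
$$

Choose $\delta>0$ with $(1-2\delta)\log c>D\delta$, and set $n=\lfloor\delta N\rfloor$ and $L=N-2n-1$. For large $N$ and all $m\le n/2$, the right side is at least a positive constant times $N^2$.

### C.2. Upper bound

In a feed-forward system $C^N=0$, so

$$
\|(i\nu I-J)^{-1}\|=\Big\|\sum_{l<N}\frac{C^l}{(1+i\nu)^{l+1}}\Big\|\le\frac{Nc^N}{|1+i\nu|}.
$$

Plancherel's identity in (2) gives $\Sigma\preceq N^2c^{2N}I$. Also, $|e^{tJ^\top}u|\ge e^{-(1+c)t}|u|$ gives $\Sigma\succeq I/(1+c)$. Conditional covariances inherit both bounds. Therefore

$$
I(x;y|b)=\frac12\log\frac{\det\Sigma_{xx|b}}{\det\Sigma_{xx|b,y}}\le\frac N2\log\big((1+c)N^2c^{2N}\big)=O(N^2).\qquad∎
$$

## Appendix D. A minimal nonlinear example: proof of Theorem 4

Let $(s^0,x^0,y^0)$ be the stationary solution of (10) without the cosine term. It is Gaussian and independent of the process $v$. Equation (2) gives

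$$
\operatorname{Var}s^0=1,\quad\operatorname{Cov}(x^0,s^0)=\frac c{2\sqrt2},\quad\operatorname{Var}x^0=1+\frac{c^2}4,\quad\operatorname{Cov}(x^0,y^0)=\frac{c^2}4,
$$

and symmetrically for $y^0$.

Put $X=x-cs/(2\sqrt2)$ and $Y=y-cs/(2\sqrt2)$, so that $I(x;v,y|s)=I(X;v,Y|s)$. Solving the linear equations driven by $\cos v$, at time $0$, gives

$$
X=X^0+c^2\chi,\qquad Y=Y^0+c^2\chi,\qquad\chi=\frac1{\sqrt2}\int_0^\infty\big(t-\tfrac12\big)e^{-t}\cos v_{-t}\,dt .
$$

The pair $(X^0,Y^0)$ is centred Gaussian, with variances $1+c^2/8$ and covariance $c^2/8$. It is independent of $(s,v,\chi)$. The variable $\chi$ is bounded and does not depend on $c$.

Given the path of $v$, the sensor $s$ is $s^0$ shifted by at most $c$. So the law of $(v,s)$ is within total variation distance $c$ of that of the independent pair $(v,s^0)$.

Define the bounded function $\bar\chi(v)=\langle\chi|v\rangle-\langle\chi\rangle$. For the standard Ornstein–Uhlenbeck process,

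$$
\langle(v_0^2-1)\cos v_{-t}\rangle=-e^{-2t-1/2}.
$$

Hence $\langle(v^2-1)\bar\chi\rangle=e^{-1/2}/(18\sqrt2)$. Since $\langle(v^2-1)^2\rangle=2$, the Cauchy–Schwarz inequality gives

$$
\langle\bar\chi^2\rangle\ge\frac1{1296\,e}. \tag{D.1}
$$

For $\tau\in\{0,1/8\}$, set

$$
\psi=\tau Y+\bar\chi(v),\qquad T=c^2X\psi,\qquad E=\tau^2+\langle\bar\chi^2\rangle .
$$

Let $\tilde p=p(s)\,p(X|s)\,p(v,Y|s)$. The Donsker–Varadhan inequality, together with $\log t\le t-1$, gives

$$
I(X;v,Y|s)=D_{KL}(p\|\tilde p)\ge\langle T\rangle_p-\langle e^T-1\rangle_{\tilde p}. \tag{D.2}
$$

We estimate the terms in turn.

1. The covariances above give $\langle T\rangle_p=c^4E+O(c^6)$.

2. Since $\langle X|s\rangle=c^2\langle\chi|s\rangle$, we have $\langle T\rangle_{\tilde p}=c^4\big\langle\langle\chi|s\rangle\,\psi\big\rangle_p$. In the last average, $\tau Y$ contributes $O(c^2)$. The term $\bar\chi(v)$ contributes $O(c)$, by the total variation bound and $\langle\bar\chi\rangle=0$. So $\langle T\rangle_{\tilde p}=O(c^5)$.

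3. Since $\langle X^2|s\rangle=1+O(c^2)$ uniformly in $s$, and $\langle\psi^2\rangle=E+O(c^2)$, we have $\langle T^2\rangle_{\tilde p}=c^4E+O(c^6)$.

4. The rest of the exponential series is at most $|T|^3e^{|T|}$ in absolute value, and $|T|\le c^2(X^2+\psi^2)/2$. Under $\tilde p$, each of $X$ and $\psi$ keeps its marginal law, which is that of a Gaussian of bounded variance plus a bounded variable. By Hölder's inequality, this remainder has mean $O(c^6)$.

The right side of (D.2) is therefore at least $c^4E/2-O(c^5)$. With $\tau=1/8$, (D.1) gives the first claim. With $\tau=0$, the test function does not involve $Y$, so the same calculation bounds $I(x;v|s)$ and gives the second. ∎
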